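\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,geometry,hyperref}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Causal Structural Learning by Cycle Elimination:\\
Sharp Lower Bounds from Two Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wei2023} learn a directed acyclic graph (DAG) from binary time series
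with two convex programs: a non-negative pilot fit, and a second fit that
penalizes the pilot's cycles of length at most three. They leave the analysis
of the penalty open. We determine its limits on two examples, for the linear
link with one lag and with edges read from the exact support of the estimate.
For $n$ independent fair-coin series observed for $T\ge n^2\log^{20}n$ steps,
the best tuning leaves about $\sqrt{n^5/(8\pi^2T)}$ false edges, and no
non-decreasing penalty on loops and pilot edges does asymptotically better. In
this range, exact recovery has its threshold at $T\asymp n^5$, and the
probability that some tuning returns a DAG vanishes below $T=n^3/(8\pi^2)$. For
a star with $n$ leaves and edge weight $\beta$, in the limit $T\to\infty$
followed by $n\to\infty$, every tuning fails. A repair has to use longer cycles
and also act on the pilot's zeros. Such a repair succeeds if $\beta^2<2/3$ and
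the cycle length reaches $(1+\eta)\log n/\log\log n$ for a fixed $\eta>0$, and
both thresholds are sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

A causal graph estimated from time series is easier to interpret when it has no
directed cycles. Acyclicity is a non-convex requirement, and it remains so in
the smooth formulations of \citet{zheng2018} and \citet{pamfil2020}.
\citet{wei2023} proposed a convex substitute. They fit a Bernoulli
autoregression with non-negative coefficients, list the cycles of length one,
two and three in this pilot estimate, and refit with a linear penalty on those
cycles. In their simulations the refit has a much smaller structural Hamming
distance (SHD) than the competing penalties. Their error bound applies to the
pilot only, and they name a guarantee for the penalty as an open problem.

In this work we show how much any such guarantee could say. We take the linear
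link with one lag and study two networks. In each we let an oracle choose the
tuning parameters, and even the form of the penalty, after seeing the data.

The first network consists of $n$ independent fair-coin series, so the correct
graph is empty. We assume $T\ge n^2\log^{20}n$. The smallest attainable SHD is
governed by
\begin{equation}\label{eq:mu}
\mu=\sqrt{\frac{n^5}{8\pi^2T}} .
\end{equation}
It is asymptotic to $\mu$ when $\mu\to\infty$, and Poisson in the limit when
$\mu$ converges (Theorem~\ref{thm:shd}). This holds for the published penalty,
and also for the best non-decreasing penalty that acts only on loops and pilot
edges. The probability that some tuning of the published penalty returns a DAG
tends to $(1-c)_+e^c$ when $\mu/n\to c$ (Theorem~\ref{thm:dag}). Thus
acyclicity needs a horizon of order $n^3$, and exact recovery one of order
$n^5$. The cause is that an edge rejected by the pilot carries no penalty.
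Removing the pilot's edges changes the residuals slightly, and some rejected
edges come back. They form a sparse random digraph, whose cycles the penalty
never saw.

This suggests freezing the pilot's zeros. Our second network shows that
freezing is not enough. It is a star, in which one hub drives $n$ leaves with
weight $\beta$, and we let $T\to\infty$ and then $n\to\infty$. The pilot now
gives a typical node only order $\log n$ false parents, and these form few
short cycles. A penalty on cycles of length at most
$(1-\eta)\log n/\log\log n$ leaves almost every row of the pilot unchanged,
with or without freezing. If $\beta^2>2/3$, some false edges lie on no cycle at
all, so no length suffices. If $\beta^2<2/3$, freezing together with length
$(1+\eta)\log n/\log\log n$ recovers the star exactly
(Theorem~\ref{thm:star}).

Both networks are statistically easy: thresholding lagged correlations recovers
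them from $O(\log n)$ observations (Remark~\ref{rem:easy}). Our lower bounds
therefore concern cycle elimination as a way of selecting edges. The false
edges have small weights, and we do not claim that they survive an additional
thresholding step.

\paragraph{\it Literature.}
The pilot is the variational inequality (VI) estimator of
\citet{juditsky2019} and \citet{juditsky2020}. \citet{wei2021} develop the
cycle penalty for mixed data, along with estimation error bounds and confidence
intervals for the VI approach. We know of no earlier support recovery threshold
for this penalty. For smooth acyclicity functions, \citet{ng2024} examine the
role of the final thresholding step, \citet{wu2026} prove limits on support
selection that follow from smoothness, and \citet{rey2026} exploit
non-negative weights. \citet{linkerhagner2026} prove that observation time of
order $\log n$ is necessary and sufficient for sparse, weakly coupled Hawkes
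networks.

Several ideas below have precedents. \citet{su2017} showed that shrinkage
creates false discoveries along the Lasso path. The return of rejected edges is
a related effect, which here persists far beyond the proportional regime. The
adaptive Lasso of \citet{zou2006} avoids it, since a zero pilot coefficient
gets infinite weight. That non-negativity regularizes a positively correlated
design is due to \citet{meinshausen2013} and \citet{slawski2013}. The latter
also study the sparsity of the fit under equicorrelation, and our
Lemma~\ref{lem:size} is a calculation of that kind. The limit $(1-c)e^c$ is
known for uniform random digraphs \citep{panafieu2020,dovgal2020}; we have to
derive it for a graph with dependent edges. The scale $\log n/\log\log n$ is
the usual diameter of a random graph of logarithmic degree \citep{chung2001}.

\section{Background}\label{sec:background}

\subsection{Problem set-up}

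We observe binary vectors $y_0,\dots,y_T$ with one coordinate for each node.
Given the history $\mathcal H_{t-1}$, the coordinates of $y_t$ are independent
and
\[
\PP\big(y_t^{(i)}=1\mid\mathcal H_{t-1}\big)
=\nu_i+\sum_j\alpha_{ij}y_{t-1}^{(j)},\qquad \nu_i,\alpha_{ij}\ge0 .
\]
This is the model of \citet{wei2023} with link $g(x)=x$ and memory $\tau=1$.
The graph of $A=(\alpha_{ij})$ has the edge $j\to i$, also written $(i,j)$,
when $\alpha_{ij}>0$. A loop counts as a cycle of length one. The SHD of an
estimate is the number of pairs $(i,j)$ on which its graph differs from the
graph of the true matrix $A^\star$. \emph{Exact recovery} means that the SHD is
zero. We write $x_t^{(i)}=2y_t^{(i)}-1\in\{\pm1\}$ and $u_+=\max\{u,0\}$.

\subsection{Pilot estimation}

For the linear link the VI estimator is a constrained least squares estimator
\citep[Appendix~B]{wei2023}. The \emph{pilot} $(\hat\nu,\hat A)$ minimizes
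\[
\mathcal L(\nu,A)=\sum_i\frac1{2T}\sum_{t=1}^T
\Big(y_t^{(i)}-\nu_i-\sum_j\alpha_{ij}y_{t-1}^{(j)}\Big)^2
\]
over the set $\Theta$ on which $\nu\ge0$, $A\ge0$ and all fitted probabilities
are at most one. Both the loss and the constraints separate over the rows $i$.
In our examples $\mathcal L$ is strictly convex with probability tending to
one, so the pilot is unique. We call the edges and cycles of $\hat A$
\emph{pilot edges} and \emph{pilot cycles}.

\section{Cycle Elimination and Its Variants}\label{sec:method}

\subsection{The data-adaptive linear regularizer}

For a pilot cycle $\cC$ of length $|\cC|\ge2$, let $\delta(\cC)$ be the sum of
its pilot weights with the smallest one left out. For a loop, let
$\delta(\cC)$ be its pilot weight. Define
\[
P_L(A)=\sum_{\text{pilot cycles }\cC:\ |\cC|\le L}
\frac{|\cC|}{\delta(\cC)}\sum_{(i,j)\in\cC}\alpha_{ij}.
\]
The regularizer of \citet{wei2023} is
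\begin{equation}\label{eq:WX}
R_{\lambda,\Lambda}(A)=\lambda P_3(A)
+\frac\lambda\Lambda\sum_{i:\,\hat\alpha_{ii}=0}\alpha_{ii},
\qquad\lambda\ge0,\ \Lambda>0 .
\end{equation}
The factor $|\cC|$ arises because they index cycles by ordered tuples, and it
has no effect on our results. Their estimator minimizes
$\mathcal L+R_{\lambda,\Lambda}$ over $\Theta$.

\subsection{Two classes of regularizers}

By a \emph{regularizer} we mean a lower semicontinuous function $R(A)$ with
values in $[0,\infty]$ that vanishes at $A=0$ and is non-decreasing in every
entry. It need not be convex, and it may depend on the data in any way. An
\emph{output} of $R$ is any minimizer of $\mathcal L+R$ over $\Theta$. We say
that $R$ \emph{ignores} an entry if its value does not depend on that entry.

\begin{definition}
A regularizer is \emph{pilot-supported} if it ignores every off-diagonal entry
with $\hat\alpha_{ij}=0$. It is \emph{$L$-local} if it ignores every pilot edge
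that lies on no pilot cycle of length at most $L$.
\end{definition}

The regularizer \eqref{eq:WX} is both pilot-supported and $3$-local. So are the
hard cycle constraints from which \citet{wei2023} derive it. A regularizer
stays pilot-supported if one changes its weights, makes it non-linear in the
same entries, or adds longer pilot cycles. The \emph{frozen} regularizer
\begin{equation}\label{eq:frozen}
R^{\rm fr}_{\lambda,L}(A)=
\begin{cases}
\lambda P_L(A),&\text{if $\alpha_{ij}=0$ whenever $\hat\alpha_{ij}=0$},\\
\infty,&\text{otherwise},
\end{cases}
\end{equation}
is convex and $L$-local, and it does act on the pilot's zeros.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Independent series}

\begin{assumption}\label{ass:null}
There are $n$ nodes, and the variables $y_t^{(i)}$ are independent fair coins,
so $A^\star=0$. We let $n\to\infty$ with $T=T(n)\ge n^2\log^{20}n$.
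\end{assumption}

This range includes all horizons at which the error bound in
\citet[Theorem~1]{wei2023} tends to zero for this network. That bound is at
least $\lambda_1^{-1}\sqrt{n/T}$, where $\lambda_1$ is the smallest eigenvalue
of the Gram matrix of the vectors $(1,y_{t-1})$. The test vector
$(-n/2,1,\dots,1)$ gives $\lambda_1=O_\PP(1/n)$, so the bound requires
$T\gg n^3$.

\begin{theorem}\label{thm:shd}
Under Assumption~\ref{ass:null}, let $D$ be either the smallest SHD of an
output of \eqref{eq:WX} over all $\lambda,\Lambda$, or the smallest SHD of an
output of any pilot-supported regularizer. Let $\mu$ be as in \eqref{eq:mu}.
\begin{itemize}
\item[(i)] If $\mu\to\infty$, then $D/\mu\to1$ in probability.
\item[(ii)] If $\mu\to\mu_0\in[0,\infty)$, then $D$ converges in distribution
to a Poisson variable with mean $\mu_0$.
\end{itemize}
In particular, $\PP(D=0)\to1$ if and only if $T/n^5\to\infty$.
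\end{theorem}

The published weights are thus asymptotically optimal in their class on this
example, and no other choice of weights can lower the exponent five. The next
result concerns the more modest goal of returning any DAG.

\begin{theorem}\label{thm:dag}
Under Assumption~\ref{ass:null}, suppose that
$\sqrt{n^3/(8\pi^2T)}\to c\in[0,\infty]$. Then
\[
\PP\big(\text{the output of \eqref{eq:WX} is a DAG for some }\lambda,\Lambda\big)
\longrightarrow
\begin{cases}(1-c)e^c,&c<1,\\0,&c\ge1.\end{cases}
\]
Moreover, with probability tending to one, every output of \eqref{eq:WX} that
is a DAG has no edge in common with the pilot.
\end{theorem}

\citet{wei2023} increase $\lambda$ until a smooth measure of cyclicity falls
below a tolerance. By Theorem~\ref{thm:dag}, tolerance zero cannot be met when
$c\ge1$. Theorem~\ref{thm:shd} bounds the SHD for every tolerance.

The constant has a simple origin. In standardized units, the pilot rejects an
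edge roughly when its score $Z$ is smaller than the interference $V$ from the
other edges in its row. Here $Z$ is close to $N(0,1)$ and $V$ to
$N(0,n/(2T))$. Once the pilot edges are removed, a rejected edge returns if
$Z>0$. The event $0<Z\le V$ has probability about
$\EE V_+/\sqrt{2\pi}\approx\sqrt{n/(8\pi^2T)}$. Appendix~\ref{app:null} makes
this precise. The main work is to estimate the probability that a whole path or
cycle returns, with a small \emph{relative} error per edge.

\subsection{A common cause}

\begin{assumption}\label{ass:star}
The nodes are a hub $0$ and leaves $1,\dots,n$. For a fixed $\beta\in(0,1)$, we
have $\nu_0=1/2$, and $\nu_i=(1-\beta)/2$ and $\alpha^\star_{i0}=\beta$ for
every leaf $i$. All other coefficients are zero, and the process is stationary.
\end{assumption}

Put $\kappa=(1-\beta^2)/\beta^2$. We say that an event holds \emph{in the long
run} if its probability satisfies
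$\lim_{n\to\infty}\liminf_{T\to\infty}\PP=1$.

\begin{theorem}\label{thm:star}
Under Assumption~\ref{ass:star}, fix $\eta\in(0,1)$ and let $L=L(n)\ge1$. The
following statements hold in the long run.
\begin{itemize}
\item[(i)] No pilot-supported regularizer achieves exact recovery.
\item[(ii)] Suppose $L\le(1-\eta)\log n/\log\log n$. Every output of every
$L$-local regularizer agrees with the pilot on the rows of all but
$n^{1-\eta/2}$ leaves. It contains a directed cycle and at least
$(2\kappa-\eta)n\log n$ false edges. The pilot has at most
$(2\kappa+\eta)n\log n$ false edges.
\item[(iii)] Suppose $\beta^2>2/3$. Whatever $L$ is, no $L$-local regularizer
achieves exact recovery.
\item[(iv)] Suppose $\beta^2<2/3$ and $L\ge(1+\eta)\log n/\log\log n$. The
frozen regularizer \eqref{eq:frozen} with $\lambda=T^{-1/4}$ achieves exact
recovery.
\end{itemize}
\end{theorem}

Parts (i) and (ii) both apply to the published method. Part (i) rules out a
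repair by longer cycles alone, and part (ii) a repair by freezing alone. The
proof is in Appendix~\ref{app:star}.

\begin{remark}[Both examples are easy]\label{rem:easy}
In both networks $T^{-1}\sum_tx_t^{(i)}x_{t-1}^{(j)}$ has mean
$\alpha^\star_{ij}$. Its summands are independent within each residue class of
$t$ modulo three. By Hoeffding's inequality and a union bound, thresholding
these averages at $\beta/2$ recovers either graph with probability tending to
one once $T\ge C\beta^{-2}\log n$, for an absolute constant $C$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Cycle elimination can miss a false edge for two separate reasons: the edge was
absent from the pilot, or it was present but lay on no short cycle. On
independent series, the first reason gives the horizons $n^3/(8\pi^2)$ for
acyclicity and $n^5$ for exact recovery. On a star, the second gives the cycle
length $\log n/\log\log n$ and the critical weight $\beta^2=2/3$. A support
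recovery guarantee over any class containing these networks must respect those
limits. We have not treated non-linear links, horizons below $n^2\log^{20}n$ in
the first example, or the rate of convergence in $T$ in the second.

\appendix

\section{Technical Details for Independent Series}\label{app:null}

Throughout this appendix Assumption~\ref{ass:null} holds, $n$ is large, and $C$
denotes an absolute constant that may change from line to line. Put
\[
\ell=\log n,\qquad\gamma=1/\ell,\qquad
\eps=\sqrt{n/T}\le n^{-1/2}\ell^{-10},\qquad p=\eps/\sqrt{8\pi^2},
\]
so that $\mu=n^2p$. With sums over $t=1,\dots,T$, define
\begin{gather*}
Z_{ij}=\frac1{\sqrt T}\sum_tx_t^{(i)}x_{t-1}^{(j)},\qquad
G_{jk}=\frac{\mathbf 1\{j\ne k\}}T\sum_tx_{t-1}^{(j)}x_{t-1}^{(k)},\qquad
V_{ij}=\sum_kG_{jk}(Z_{ik})_+,\\
\bar x_j=\frac1T\sum_tx_{t-1}^{(j)},\qquad
\bar x'_i=\frac1T\sum_tx_t^{(i)} .
\end{gather*}
A \emph{sign sum} is $T^{-1/2}$ times a sum of $T$ independent uniform signs.
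Each of $Z_{ij}$ (also for $i=j$), $\sqrt TG_{jk}$ (for $j\ne k$),
$\sqrt T\bar x_j$ and $\sqrt T\bar x'_i$ is a sign sum. We will trap the
returning edges between two loopless digraphs $H^-\subseteq H^+$, where
\[
H^\pm=\big\{(i,j):\ i\ne j,\ \
\mp\gamma\eps\le Z_{ij}\le\min\{V_{ij}\pm\gamma\eps,\,2\eps\ell\}\big\}.
\]

\subsection{Reduction to a random digraph}

Condition on the series $i$ and $j$. The variables
$U_k=\sqrt TG_{jk}(Z_{ik})_+$ for $k\notin\{i,j\}$ are then independent, and
each is bounded in absolute value by a product of two sign sums. For all
$m\ge1$ their conditional moments satisfy
\begin{equation}\label{eq:U}
\norm{U_k}_{L^m}\le Cm,\qquad\EE U_k=\frac{Z_{ij}}{2\sqrt T}.
\end{equation}
For the mean, write $u_+=(u+|u|)/2$. The term $G_{jk}|Z_{ik}|$ changes sign
when the series $k$ is negated, and
$\EE[\sqrt TG_{jk}Z_{ik}]=Z_{ij}/\sqrt T$.

\begin{lemma}\label{lem:good}
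There is a constant $c_0>0$ such that the following event $\cE$ has probability
tending to one.
\begin{itemize}
\item[(E1)] All of $|Z_{ij}|$, $\sqrt T|G_{ij}|$, $\sqrt T|\bar x_i|$ and
$\sqrt T|\bar x'_i|$ are at most $\ell$.
\item[(E2)] All $|V_{ij}|$ are at most $\eps\ell$.
\item[(E3)] For each $i$, at most $\sqrt n/\ell^4$ indices $j\ne i$ have
$|Z_{ij}|\le2\eps\ell$.
\item[(E4)] Some $Z_{ii}$ exceeds $1$. For all $i\ne j$, at least $c_0n$ indices
$k\notin\{i,j\}$ have $Z_{jk}>1$ and $Z_{ki}>1$.
\end{itemize}
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give (E1).

By \eqref{eq:U} and Bernstein's inequality,
$|\sum_{k\notin\{i,j\}}(U_k-\EE U_k)|\le\ell\sqrt n/2$ except with probability
$2e^{-\ell^2/C}$. On (E1), the means and the terms $k\in\{i,j\}$ contribute at
most $n\ell/\sqrt T+2\ell^2\le\ell\sqrt n/2$ to $\sqrt TV_{ij}$. This gives
(E2).

Given the series $i$, the $Z_{ij}$ with $j\ne i$ are independent sign sums. The
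count in (E3) is therefore binomial with mean at most
$Cn\eps\ell\le C\sqrt n\,\ell^{-9}$, and Chernoff's bound applies.

The $Z_{ii}$ are independent sign sums, which gives the first part of (E4). Fix
$i\ne j$. Except with probability $e^{-T/C}$, at least $T/3$ of the times
$1\le t<T$ satisfy $x^{(j)}_{t+1}=x^{(i)}_{t-1}$. Condition on two such series.
Let $Q_1$ be the sum of $T^{-1/2}x_t^{(k)}x_{t+1}^{(j)}$ over those times, and
$Q_2$ the sum over the other times $1\le t<T$. Up to errors of at most
$T^{-1/2}$, we have $Z_{jk}=Q_1+Q_2$ and $Z_{ki}=Q_1-Q_2$. The two sums are
independent. By the Berry--Esseen and Chebyshev inequalities, the event
$\{Q_1>4,\ |Q_2|\le2\}$ has probability at least some $2c_0>0$. These events
are independent over $k$, so Chernoff's bound and a union bound finish the
proof.
\end{proof}

\begin{proposition}\label{prop:sandwich}
On $\cE$, for all large $n$, the following hold.
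\begin{itemize}
\item[(a)] Every output of a pilot-supported regularizer has at least $|H^-|$
edges.
\item[(b)] If such an output has no loop and no pilot edge, then its graph
contains $H^-$ and is contained in $H^+$.
\item[(c)] An output of \eqref{eq:WX} with no loop has no pilot edge. For each
$\Lambda$, the output has no loop once $\lambda$ is large enough.
\end{itemize}
\end{proposition}

\begin{proof}
All $o(\cdot)$ terms are uniform on $\cE$.

\emph{Optimality conditions.} Drop all constraints except $A\ge0$, and minimize
over the intercepts. Fix a row $i$ and write $a_j=\sqrt T\alpha_{ij}$. Up to an
additive constant, $4T$ times the loss of this row is
\[
\tfrac12a^\T(I+\Delta)a-s^\T a,\qquad
\Delta=G-\bar x\bar x^\T,\qquad s_j=Z_{ij}-\sqrt T\bar x'_i\bar x_j .
\]
By (E1), $|s_j-Z_{ij}|\le\ell^2/\sqrt T=o(\gamma\eps)$ and
$|\Delta_{jk}|\le2\ell/\sqrt T$. Hence
\[
\norm{\Delta v}_\infty\le\varrho\norm v_\infty\quad\text{for all }v,\qquad
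\varrho=2n\ell/\sqrt T\le2\ell^{-9}.
\]
So $I+\Delta$ is positive definite, and the relaxed problem has a minimizer for
every regularizer $R$. Lowering an entry cannot increase $R$. At any minimizer
we therefore have
\begin{equation}\label{eq:kkt}
0\le a_j\le\big(s_j-(\Delta a)_j\big)_+,
\quad\text{with equality on the right if $R$ ignores $(i,j)$.}
\end{equation}
It follows that $\norm a_\infty\le\norm s_\infty+\varrho\norm a_\infty$, so
\begin{equation}\label{eq:crude}
\norm a_\infty\le2\ell,\qquad\norm{\Delta a}_\infty=o(1).
\end{equation}
Thus $\sum_j\alpha_{ij}\le\varrho$ and $\nu_i=1/2+o(1)$, and every relaxed
minimizer lies in $\Theta$. The relaxed and original problems consequently have
the same minimizers.

\emph{The pilot.} Let $\hat a$ be the rescaled pilot row, so that
$\hat a=(s-\Delta\hat a)_+$. Let $z_k=(Z_{ik})_+$. Then $(Gz)_j=V_{ij}$, and
$\norm{\bar x\bar x^\T z}_\infty\le\eps^2\ell^3=o(\gamma\eps)$. Hence
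\[
s_j-(\Delta\hat a)_j=Z_{ij}-V_{ij}-(\Delta(\hat a-z))_j+o(\gamma\eps).
\]
The positive part is $1$-Lipschitz, so (E2) gives
$\norm{\hat a-z}_\infty\le\eps\ell+\varrho\norm{\hat a-z}_\infty+o(\gamma\eps)$.
Therefore $\norm{\hat a-z}_\infty\le2\eps\ell$. Substituting this back, and
using $\varrho\eps\ell=o(\gamma\eps)$, we obtain
\begin{equation}\label{eq:pilot}
\hat a_j=\big(Z_{ij}-V_{ij}+o(\gamma\eps)\big)_+ .
\end{equation}

\emph{Proof of (a).} If $(i,j)\in H^-$, then $\hat a_j=0$ by \eqref{eq:pilot},
so $R$ ignores this entry. Also $s_j\ge\gamma\eps/2$. By \eqref{eq:kkt},
\begin{equation}\label{eq:return}
\norm{\Delta a}_\infty<\gamma\eps/2\quad\Longrightarrow\quad
a_j>0\text{ for all $j$ with }(i,j)\in H^- .
\end{equation}
If $a$ has at most $\sqrt n/\ell^4$ positive entries, then \eqref{eq:crude}
gives
$\norm{\Delta a}_\infty\le(\sqrt n/\ell^4)(2\ell/\sqrt T)(2\ell)=4\eps/\ell^2$,
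and \eqref{eq:return} applies. Otherwise, by (E3), $a$ has more positive entries
than $H^-$ has edges in row $i$. Summing over the rows proves (a).

\emph{Proof of (b).} If $a_j>0$, then $j\ne i$ and $\hat a_j=0$. By
\eqref{eq:pilot} and (E2), $Z_{ij}\le V_{ij}+o(\gamma\eps)$ and
$s_j\le3\eps\ell/2$. Now \eqref{eq:kkt} gives
$\norm a_\infty\le3\eps\ell/2+\varrho\norm a_\infty$. Thus
$\norm a_\infty\le2\eps\ell$ and $\norm{\Delta a}_\infty=o(\gamma\eps)$. By
\eqref{eq:return}, the output contains $H^-$. Conversely, $a_j>0$ forces
$s_j>(\Delta a)_j$, so $Z_{ij}\ge-\gamma\eps$ and $(i,j)\in H^+$.

\emph{Proof of (c).} Write
$R_{\lambda,\Lambda}(A)=\lambda\sum\omega_{ij}\alpha_{ij}$. The exact
optimality condition is
\[
a_j=\big(s_j-(\Delta a)_j-4\sqrt T\lambda\omega_{ij}\big)_+ .
\]
By \eqref{eq:crude}, an entry vanishes if
$4\sqrt T\lambda\omega_{ij}\ge2\ell$. All diagonal weights are positive, so a
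large $\lambda$ removes every loop.

By (E4) and \eqref{eq:pilot}, each off-diagonal pilot edge lies on at least
$c_0n$ pilot triangles. Each of these has $\delta(\cC)\le4\ell/\sqrt T$, so the
edge has weight $\omega_{ij}\ge c_0n\sqrt T/(4\ell)$. Next take $k$ with
$Z_{kk}>1$. Then $\hat\alpha_{kk}\ge1/(2\sqrt T)$ and
$\omega_{kk}\le2\sqrt T$. If the output has no loop at $k$, then
$4\sqrt T\lambda\omega_{kk}\ge1/2$, so $\lambda\ge1/(16T)$. Every off-diagonal
pilot edge then has $4\sqrt T\lambda\omega_{ij}\ge c_0n/(16\ell)\ge2\ell$, and
it vanishes.
\end{proof}

\subsection{Subgraph probabilities}

We need a rough bound for all small subgraphs and a sharp one for paths and
cycles. We use two published inequalities. The first is Esseen's
\citep[Lemma~7.17]{tao2006}: for a random vector $W\in\RR^r$ and $b>0$,
\begin{equation}\label{eq:esseen}
\PP(\norm W_\infty\le b)\le C_rb^r\int_{\norm v_\infty\le1/b}
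\big|\EE e^{\mathrm i\langle v,W\rangle}\big|\,dv .
\end{equation}
The second is Yurinskii's coupling \citep[Chapter~10, Theorem~10]{pollard2002}.
Let $Y=\sum_t\xi_t$ be a sum of independent centered vectors in $\RR^q$, let
$h>0$, and put $B=qh^{-3}\sum_t\EE\norm{\xi_t}_2^3$. On an extended probability
space there is a centered Gaussian vector $\tilde Y$ with the covariance of $Y$
such that
\begin{equation}\label{eq:yur}
\PP(\norm{Y-\tilde Y}_2>3h)\le CB\,(1+|\log B|/q).
\end{equation}

\begin{lemma}\label{lem:rough}
For fixed $r$ and any set $F$ of $r$ off-diagonal pairs,
$\PP(F\subseteq H^+)\le C_r(\eps\ell)^r$.
\end{lemma}

\begin{proof}
Let $W=(\sqrt TZ_e)_{e\in F}$. Condition on $x_t$ for all $t$ divisible by
three and all $t>3\lfloor T/3\rfloor$. Then $W$ is a constant plus
$\lfloor T/3\rfloor$ independent centered vectors. The vector $X$ for the block
starting at $t$ has coordinates
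\[
x^{(i)}_{t+1}x^{(j)}_t+x^{(i)}_{t+2}x^{(j)}_{t+1}+x^{(i)}_{t+3}x^{(j)}_{t+2},
\qquad(i,j)\in F,
\]
in which $x_t$ and $x_{t+3}$ are fixed. The middle terms are orthonormal, and
they are orthogonal to all the outer terms. Hence
$\operatorname{Cov}(X)\succeq I$. Let $X'$ be an independent copy. For
$\norm v_\infty\le1/(6r)$,
\[
\big|\EE e^{\mathrm i\langle v,X\rangle}\big|^2
=\EE\cos\langle v,X-X'\rangle\le1-\tfrac23\norm v_2^2 .
\]
Apply \eqref{eq:esseen} with $b=2\eps\ell\sqrt T=2\ell\sqrt n\ge6r$. The
integral is at most $(C/\sqrt T)^r$, and $F\subseteq H^+$ implies
$\norm W_\infty\le b$.
\end{proof}

\begin{proposition}\label{prop:sharp}
Suppose also that $T\le n^6$. There is a sequence $\eta_n\to0$ such that, for
every union $F$ of node-disjoint directed paths and cycles of length at least
two, or single off-diagonal edges, with $1\le r\le\ell^2$ edges in total,
\[
\big((1-\eta_n)p\big)^r\le\PP(F\subseteq H^-)\le\PP(F\subseteq H^+)
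\le\big((1+\eta_n)p\big)^r .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the scores are independent.} Join the node--time pair $(j,t-1)$
to $(i,t)$ for each $(i,j)\in F$ and each $t$. Every pair has at most one
neighbor at the next time and at most one at the previous time. The resulting
graph is thus a disjoint union of paths, even when $F$ has cycles. Products of
independent uniform signs along the edges of a forest are independent uniform
signs. So the $Z_e$, $e\in F$, are independent sign sums.

\emph{Step 2: a Gaussian coupling.} Let $J$ be the set of nodes of $F$. Except
with probability $Cr^2\exp(-n^{1/5}/2)$, we have
\begin{equation}\label{eq:J}
|Z_{ij}|\le n^{1/10},\quad\sqrt T|G_{ij}|\le n^{1/10}
\qquad\text{for all }i,j\in J .
\end{equation}
Condition on series in $J$ that satisfy \eqref{eq:J}. For $k\notin J$, the
vectors
\[
Y_k=\big(\sqrt TG_{jk},Z_{ik}\big)_{(i,j)\in F}
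=\frac1{\sqrt T}\sum_tx^{(k)}_{t-1}u_t,\qquad
u_t=\big(x^{(j)}_{t-1},x^{(i)}_t\big)_{(i,j)\in F}\in\{\pm1\}^{2r},
\]
are independent, with covariance $\Gamma=T^{-1}\sum_tu_tu_t^\T$. The edges of
$F$ have distinct heads and distinct tails. Each off-diagonal entry of $\Gamma$
is therefore within $2/T$ of some $G_{ij}$ or $Z_{ij}/\sqrt T$ with
$i,j\in J$. Hence $\norm{\Gamma-I}_{\rm op}\le T^{-1/4}$.

Apply \eqref{eq:yur} independently for each $k$, with $h=T^{-1/8}$ and
$B=(2r)^{5/2}T^{-1/8}$. This gives $\tilde Y_k\sim N(0,\Gamma)$ with
$\PP(\norm{Y_k-\tilde Y_k}_2>3T^{-1/8})\le T^{-1/9}$. Put
\[
N_k=\Gamma^{-1/2}\tilde Y_k=(g_{ek},g'_{ek})_{e\in F}.
\]
If \eqref{eq:J} fails, draw the $N_k$ as fresh standard Gaussian vectors. In
both cases their conditional law is the same. So all the $g_{ek}$ and $g'_{ek}$
are independent $N(0,1)$ variables, independent of the series in $J$.

On \eqref{eq:J}, the coordinates of $Y_k$ and $\tilde Y_k$ have bounded eighth
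moments. By Cauchy--Schwarz, each coordinate of $Y_k-N_k$ has conditional $L^4$
norm at most $3T^{-1/8}+CT^{-1/72}+CT^{-1/4}\le Cn^{-1/36}$.

\emph{Step 3: the interference terms.} Keep the conditioning, fix
$e=(i,j)\in F$, and let
\[
D_k=\sqrt TG_{jk}(Z_{ik})_+-g_{ek}(g'_{ek})_+,\qquad k\notin J .
\]
These variables are independent. Step 2 gives
$\norm{D_k}_{L^2}\le Cn^{-1/36}$. By \eqref{eq:U},
$\norm{D_k}_{L^m}\le Cm$ and $\EE D_k=Z_{ij}/(2\sqrt T)$. For $m\ge2$ we get
\[
\EE|D_k|^m\le\norm{D_k}_{L^2}\norm{D_k}_{L^{2m-2}}^{m-1}\le n^{-1/36}\,m!\,C^m .
\]
Bernstein's inequality under this moment condition yields
\[
\PP\Big(\Big|\sum_{k\notin J}(D_k-\EE D_k)\Big|>\frac{\gamma\sqrt n}2\Big)
\le2\exp\Big(-\frac{\gamma^2n}{C(n^{35/36}+\gamma\sqrt n)}\Big)
\le\exp(-n^{1/40}).
\]
By \eqref{eq:J}, the means add up to at most $n^{1/10}$ in absolute value, and
the terms $k\in J$ contribute at most $2rn^{1/5}$ to $\sqrt TV_e$. Both are
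$o(\gamma\sqrt n)$. Define
$\tilde V_e=n^{-1/2}\sum_{k\notin J}g_{ek}(g'_{ek})_+$. Removing the
conditioning, we conclude that
\begin{equation}\label{eq:close}
\PP\big(|V_e/\eps-\tilde V_e|>\gamma\text{ for some }e\in F\big)
\le\exp(-n^{1/50}).
\end{equation}

\emph{Step 4: the product formula.} The $2r$ variables $Z_e$ and $\tilde V_e$
are independent. Given the $g'_{ek}$, the variable $\tilde V_e$ is centered
Gaussian with variance $n^{-1}\sum_{k\notin J}(g'_{ek})_+^2$, which tends to
$1/2$ in $L^1$. Hence $\EE(\tilde V_e)_+\to1/(2\sqrt\pi)$ and
$\EE\tilde V_e^2\le1$. By the Berry--Esseen theorem, uniformly over intervals
$I\subseteq[-1,2\ell]$,
\[
\PP(Z_e/\eps\in I)=(1+o(1))\frac{\eps|I|}{\sqrt{2\pi}}+O(\eps/\sqrt n).
\]
Integrating over $\tilde V_e$, we find for both signs that
\[
p_\pm:=\PP\big(\mp\gamma\le Z_e/\eps\le\min\{\tilde V_e\pm2\gamma,2\ell\}\big)
=(1+o(1))\frac\eps{\sqrt{2\pi}}\cdot\frac1{2\sqrt\pi}=(1+o(1))p,
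\]
uniformly in $F$. By \eqref{eq:close},
\[
p_-^r-e^{-n^{1/50}}\le\PP(F\subseteq H^-)\le\PP(F\subseteq H^+)
\le p_+^r+e^{-n^{1/50}} .
\]
Since $T\le n^6$ and $r\le\ell^2$, the error term is at most $(\gamma p)^r$.
The two outer expressions are thus at least $(p_--\gamma p)^r$ and at most
$(p_++\gamma p)^r$, respectively.
\end{proof}

\subsection{Proofs of the theorems}

If $T>n^6$, Lemma~\ref{lem:rough} gives
$\EE|H^+|\le Cn^2\eps\ell\to0$. Then $H^+$ is empty with probability tending to
one, and both theorems follow from Proposition~\ref{prop:sandwich}. Passing to
subsequences, we may assume $T\le n^6$. Let $H$ denote either $H^-$ or $H^+$.

\begin{proof}[Proof of Theorem~\ref{thm:shd}]
On $\cE$, Proposition~\ref{prop:sandwich} gives $|H^-|\le D\le|H^+|$ for both
definitions of $D$. It is therefore enough to prove the two limits for $|H|$.

Proposition~\ref{prop:sharp} gives $\EE|H|=(1+o(1))\mu$, which settles the case
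$\mu\to0$. In the $r$th factorial moment of $|H|$, tuples of node-disjoint
edges contribute $(1+o(1))\mu^r$. Every other tuple spans at most $2r-1$ nodes.
By Lemma~\ref{lem:rough}, these tuples contribute
$O(n^{2r-1}(\eps\ell)^r)=O(\mu^r\ell^r/n)=o(\mu^r)$. If $\mu\to\infty$, the
case $r=2$ and Chebyshev's inequality give (i). If $\mu\to\mu_0>0$, the method
of moments gives (ii). The last assertion follows by taking subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
The last assertion is Proposition~\ref{prop:sandwich}(c). On $\cE$, parts (b)
and (c) show that some output is a DAG if $H^+$ is acyclic, and that none is if
$H^-$ has a cycle. It suffices to find the limit of
$\PP(H\text{ is acyclic})$. Note that $np\to c$. Let $X_k$ be the number of
directed cycles of length $k$ in $H$.

Suppose $c<\infty$ and fix $k_0$. Consider a joint factorial moment of
$X_2,\dots,X_{k_0}$, of orders $m_2,\dots,m_{k_0}$. By
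Proposition~\ref{prop:sharp}, the contribution of node-disjoint tuples tends to
$\prod_k(c^k/k)^{m_k}$. A union of distinct directed cycles that are not
node-disjoint has more edges than nodes. As $\eps=O(1/n)$,
Lemma~\ref{lem:rough} bounds the contribution of such tuples by
$\ell^{O(1)}/n$. Hence the $X_k$ converge jointly to independent Poisson
variables with means $c^k/k$, and
\[
\PP(X_2=\dots=X_{k_0}=0)\longrightarrow\exp\Big(-\sum_{k=2}^{k_0}\frac{c^k}k\Big).
\]
As $k_0\to\infty$, the right side tends to $(1-c)e^c$ if $c<1$, and to zero if
$c\ge1$. This settles $1\le c<\infty$.

For $c<1$ we must also exclude long cycles. Choose $c'\in(c,1)$. By
Proposition~\ref{prop:sharp}, the expected number of cycles with length in
$(k_0,\ell^2]$ is at most $\sum_{k>k_0}(c')^k$. A longer cycle contains a path
with $\lfloor\ell^2\rfloor$ edges, and the expected number of such paths is at
most $n(c')^{\lfloor\ell^2\rfloor}\to0$. Now let $k_0\to\infty$.

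Finally, let $c=\infty$. Then $\EE X_2=(1+o(1))(np)^2/2\to\infty$. Ordered pairs
of node-disjoint $2$-cycles contribute $(1+o(1))(\EE X_2)^2$ to
$\EE X_2(X_2-1)$. Pairs that share a node contribute
$O(n^3(\eps\ell)^4)=o((np)^4)$. By Chebyshev's inequality, $X_2>0$ with
probability tending to one.
\end{proof}

\section{The Star Example}\label{app:star}

Assumption~\ref{ass:star} holds in this appendix, and again $\ell=\log n$. We
can write $x_t^{(i)}=x^{(0)}_{t-1}\chi_t^{(i)}$ for each leaf $i$, where the
$\chi_t^{(i)}$ are independent signs of mean $\beta$, independent of the hub.
The covariance matrix of $x_t$ is block diagonal:
\[
\Sigma=\operatorname{diag}(1,\Sigma_1),\qquad
\Sigma_1=(1-\beta^2)I_n+\beta^2\mathbf 1\mathbf 1^\T .
\]

\subsection{The limiting pilot graph}

Let $\zeta,\xi_1,\dots,\xi_n$ be independent $N(0,1)$ variables, and let
$M(u)=\sum_j(\xi_j-u)_+$. The function $M(u)-\kappa u-\sqrt\kappa\,\zeta$ is
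continuous and strictly decreasing from $+\infty$ to $-\infty$. Let $u^*$ be
its root, and define
\[
S=\{j:\xi_j>u^*\},\qquad S'=\{j:\xi_j>-\zeta/\sqrt\kappa\},\qquad K=|S| .
\]
Given $K$, the set $S$ is a uniform $K$-subset of the leaves.

\begin{proposition}\label{prop:limit}
Fix $n$ and let $T\to\infty$. Then $\hat A\to A^\star$ in probability. The sets
$S_i=\{j\ge1:\hat\alpha_{ij}>0\}$, $0\le i\le n$, converge jointly in
distribution to independent copies of $S$. Let $S'_0$ be the set of leaves $j$
for which $y_{t-1}^{(j)}$ has positive sample covariance with $y_t^{(0)}$. Then
$(S_0,S'_0)$ converges in distribution to $(S,S')$.
\end{proposition}

\begin{proof}
Keep only the constraints $\alpha_{ij}\ge0$ with $\alpha^\star_{ij}=0$, and
minimize over the intercepts. In terms of
$a_j=\sqrt T(\alpha_{ij}-\alpha^\star_{ij})$, row $i$ minimizes
$\frac12a^\T\hat\Sigma a-\hat z_i^\T a$. Here $\hat\Sigma\to\Sigma$ is the
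sample covariance of $x_{t-1}$, and
\[
\hat z_i=\frac1{\sqrt T}\sum_te_t^{(i)}(x_{t-1}-\bar x),\qquad
e_t^{(i)}=x_t^{(i)}-\EE[x_t^{(i)}\mid\mathcal H_{t-1}],
\]
with $\bar x$ the sample mean of $x_{t-1}$. The $e_t^{(i)}$ are bounded
martingale differences, conditionally uncorrelated across $i$. Their
conditional variances $\sigma_i^2$ are constant: $1$ for the hub and
$1-\beta^2$ for a leaf. By the martingale central limit theorem, the $\hat z_i$
converge jointly to independent $N(0,\sigma_i^2\Sigma)$ vectors. So
$a=O_\PP(1)$. The dropped constraints are slack at the truth, and hence this
minimizer is the pilot with probability tending to one.

The minimizer and its gradient are continuous in $(\hat\Sigma,\hat z_i)$. In
the limiting problem, a constrained coordinate and its partial derivative both
vanish only if the linear term lies in a finite union of hyperplanes. This has
probability zero. The support is thus almost surely locally constant, and the
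continuous mapping theorem applies.

In the limit the hub coordinate separates from the leaves, and $\sigma_i$ does
not affect the support. For the leaf coordinates we may take the linear term to
be $z_j=\sqrt{1-\beta^2}\,\xi_j+\beta\zeta$. The optimality conditions are
\[
(1-\beta^2)a_j=\Big(z_j-\beta^2\sum_ka_k\Big)_+ .
\]
Substitution shows that they are solved by
$a_j=(\xi_j-u^*)_+/\sqrt{1-\beta^2}$, whose support is $S$. Finally, $\hat z_0$
is a positive multiple of the vector of sample covariances that defines $S'_0$,
and $z_j>0$ exactly when $j\in S'$.
\end{proof}

\begin{lemma}\label{lem:size}
As $n\to\infty$, $K/\ell\to2\kappa$ in $L^1$. Moreover,
$\PP(K>C_\kappa\ell)=O(n^{-2})$ for a constant $C_\kappa$.
\end{lemma}

\begin{proof}
Let $b=\sqrt{2\ell}$ and $N(u)=\#\{j:\xi_j>u\}$, and let $\bar\Phi$ be the
standard normal tail. For fixed $\theta>0$, define $u_\theta$ by
$n\bar\Phi(u_\theta)=\theta\ell$. Then $u_\theta\sim b$, and
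$N(u_\theta)/\ell\to\theta$ in probability. As $u\to\infty$,
\[
\EE(\xi_1-u)_+\sim\bar\Phi(u)/u,\qquad
\EE(\xi_1-u)_+^2\sim2\bar\Phi(u)/u^2 .
\]
So $M(u_\theta)$ has mean $(1+o(1))\theta b/2$ and bounded variance. Hence
\[
M(u_\theta)-\kappa u_\theta-\sqrt\kappa\,\zeta=b\,(\theta/2-\kappa+o_\PP(1)).
\]
With probability tending to one, $u^*>u_\theta$ if $\theta>2\kappa$, and
$u^*<u_\theta$ if $\theta<2\kappa$. Since $K=N(u^*)$, we get
$K/\ell\to2\kappa$ in probability.

Now fix a large $\theta$. We have
$n\bar\Phi(u_\theta+1/b)\sim\theta\ell/e$. By Chernoff's bound and the normal
tail bound, except with probability $O(n^{-2})$,
\[
N(u_\theta+1/b)\ge\theta\ell/6,\qquad N(u_\theta)\le2\theta\ell,\qquad
\zeta\le2b .
\]
In that case $M(u_\theta)\ge\theta b/12>\kappa u_\theta+\sqrt\kappa\,\zeta$. So
$u^*>u_\theta$ and $K\le2\theta\ell$. As $K\le n$ always, convergence in $L^1$
follows.
\end{proof}

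\subsection{Proof of the theorem}

We need one deterministic observation.

\begin{lemma}\label{lem:local}
Suppose that $\mathcal L$ is strictly convex and that node $i$ lies on no pilot
cycle of length at most $L$. Then every output of an $L$-local regularizer
agrees with the pilot in row $i$.
\end{lemma}

\begin{proof}
Replace row $i$ of the output, including its intercept, by that of the pilot.
The result lies in $\Theta$. The regularizer ignores the entries that are pilot
edges, and the other entries are lowered to zero, so it does not increase. The
loss strictly decreases unless the two rows were equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For fixed $n$ there are finitely many graphs. By
Proposition~\ref{prop:limit}, we may therefore compute probabilities for the
limiting pilot graph. It has the true edges $0\to j$, the false edges $j\to i$
for $j\in S_i$, and possibly a loop at the hub. The $S_i$ are independent
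copies of $S$. Write $K_i=|S_i|$ and $\bar K=\EE K=(2\kappa+o(1))\ell$. By
Lemma~\ref{lem:size}, with probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:sizes}
\max_iK_i\le C_\kappa\ell,\qquad
\sum_iK_i=(2\kappa+o(1))n\ell,\qquad
\#\{i:K_i<\kappa\ell\}\le n/8 .
\end{equation}
Given their sizes, the $S_i$ are independent uniform subsets of the leaves.

\emph{Part (i).} In an exact recovery the hub's row of $A$ is zero, and its
intercept is the sample mean of $y_t^{(0)}$, which lies in $(0,1)$. Suppose
$j\in S'_0\setminus S_0$. A pilot-supported regularizer ignores the entry
$(0,j)$. Raising this entry slightly and refitting the intercept keeps the row
feasible and lowers the loss, a contradiction. So exact recovery requires
$S'_0\subseteq S_0$. But $|S'|/n$ converges in distribution to
$\bar\Phi(-\zeta/\sqrt\kappa)>0$, whereas $|S|/n\to0$ in probability.

\emph{Part (ii).} Suppose that a leaf $i$ lies on a pilot cycle of length at
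most $L$. Then for some $k\le L$ there is either a cycle of $k$ false edges
through $i$, or a path of $k$ false edges from $i$ to the hub. In both cases
there are at most $n^{k-1}$ choices for the other nodes. The $k$ edges have
distinct heads, so they are all present with probability $(\bar K/n)^k$. The
probability that $i$ lies on such a cycle is thus at most
\[
2L\bar K^L/n\le n^{-\eta+o(1)} .
\]
By Markov's inequality, with probability tending to one at most $n^{1-\eta/2}$
leaves do so. Let $U$ be the set of the other leaves. By
Lemma~\ref{lem:local}, every output agrees with the pilot on the rows in $U$.
The two edge counts now follow from \eqref{eq:sizes}.

It remains to find a cycle inside $U$. Condition on sizes that satisfy
\eqref{eq:sizes}. For disjoint sets $B,B'$ of $\lceil n/4\rceil$ leaves each,
the probability of no edge from $B$ to $B'$ is at most
$(3/4)^{\kappa\ell n/8}$. There are at most $4^n$ such pairs. With probability
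tending to one, every pair therefore has an edge. If the pilot graph on $U$
were acyclic, the last and the first $\lceil n/4\rceil$ nodes of a topological
order would form a pair with no edge.

\emph{Part (iii).} Here $2\kappa<1$. Condition on sizes that satisfy
\eqref{eq:sizes}. A given leaf belongs to none of the sets $S_k$ with
probability
\[
\pi_0=\prod_k(1-K_k/n)=n^{-2\kappa+o(1)} .
\]
Two given leaves both have this property with probability at most $\pi_0^2$.
Count the leaves $i$ that have this property and satisfy $K_i\ge1$. The count
has mean at least $n\pi_0/2\to\infty$, and its variance is at most its mean. So
such a leaf exists with probability tending to one. It has no outgoing pilot
edge and hence lies on no pilot cycle. By Lemma~\ref{lem:local}, every output
keeps its $K_i\ge1$ false parents.

\emph{Part (iv).} Here $2\kappa>1$. We first show that every false pilot edge
lies on a pilot cycle of length at most $L$. Let $B_0=\{0\}$ and
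$B_{r+1}=\{0\}\cup\bigcup_{i\in B_r}S_i$. Each node of $B_r$ has a path of
length at most $r$ to the hub. Reveal the sets $S_i$ in breadth-first order
from the hub, and continue in a fixed order if the search stops. The sets are
still independent copies of $S$ in this order. Let $f(m)$ be the size of the
union of the first $m$ of them. Then $|B_{r+1}|=1+f(|B_r|)$.

Call step $m$ a success if $f(m-1)\ge n/2$ or $f(m)-f(m-1)\ge\kappa\ell/4$. If
$f(m-1)<n/2$ and the new set has size at least $\kappa\ell$, then the increment
is hypergeometric with mean at least $\kappa\ell/2$ and variance at most its
mean. Given the past, each step thus fails with probability at most some
$\eta_n\to0$. The probability that, for some $m$, more than half of the first
$m$ steps fail is at most $\sum_{m\ge1}2^m\eta_n^{m/2}\to0$. Outside this
event, $f(m)\ge\min\{n/2,m\kappa\ell/8\}$ for all $m$. By induction,
\[
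|B_{r_0}|\ge n/2,\qquad
r_0=\big\lceil\ell/\log(\kappa\ell/8)\big\rceil=(1+o(1))\ell/\log\ell .
\]

Choose $\sigma<1$ with $2\kappa\sigma>1$. We have
$\EE[n-f(m)]=n(1-\bar K/n)^m$. This is $o(n)$ for $m=\lceil n/2\rceil$ and
$o(1)$ for $m=\lceil\sigma n\rceil$. So with probability tending to one,
$|B_{r_0+1}|\ge\sigma n$ and $B_{r_0+2}$ contains every node.

Now let $j\to i$ be a false pilot edge other than a loop. Then $j$ is a leaf. A
path from $i$ to the hub, followed by the true edge $0\to j$, is a walk from
$i$ to $j$ of length at most $r_0+3$. Hence $j\to i$ lies on a cycle of length
at most $r_0+4\le L$. Loops are cycles themselves.

Finally, fix $n$, let $T\to\infty$, and work on the event just established.
With probability tending to one, all pilot weights are at most one and the true
edges have pilot weight at least $\beta/2$. Every false pilot edge then has
coefficient at least one in $P_L$. Every cycle through a true edge has
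$\delta(\cC)\ge\beta/2$, so the coefficients of the true edges are bounded by a
constant depending only on $n$ and $\beta$.

Let $(\tilde\nu,\tilde A)$ minimize $\mathcal L+\lambda P_L$ with all false
entries held at zero. Since $\lambda\to0$, it converges to the truth. Thus its
true entries are positive, and the constraints on the intercepts and the fitted
probabilities are slack. The partial derivative of $\mathcal L$ in a false
entry $(i,j)$ at this point is
\[
\tilde\alpha_{i0}\,\widehat{\operatorname{Cov}}\big(y^{(0)}_{t-1},y^{(j)}_{t-1}\big)
-\widehat{\operatorname{Cov}}\big(y^{(i)}_t,y^{(j)}_{t-1}\big).
\]
For $i=0$ the first term is absent. For $i\ge1$ the index $j$ is a leaf. Every
sample covariance that appears has population value zero, so the derivative is
$O_\PP(T^{-1/2})$. Each false entry is either frozen or carries a penalty
coefficient of at least $\lambda=T^{-1/4}$. With probability tending to one,
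$(\tilde\nu,\tilde A)$ therefore satisfies the optimality conditions of the
full strictly convex problem. It is the unique output, and its graph is the
star.
\end{proof}

\end{document}
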